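# The exact recoverable region for serial correlation under dynamic backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A drifting background can imitate serial correlation. We determine how much drift an autoregression can tolerate when the background is an arbitrary sequence whose one-step changes are bounded by $\delta_0$. For every sub-Gaussian innovation law $F$ there is an exact threshold $W(F)$, defined by the complex zeros of its moment generating function. The coefficients can be estimated at a polynomial rate if $\delta_0<W(F)$, and at no polynomial rate if $\delta_0>W(F)$. Below the threshold, an estimator that does not know $F$ attains the rate $T^{-1/2}$ from $T$ observations when the zeros are simple, although the background may change at every step. Zeros of multiplicity at most $m$ give the rate $T^{-1/(4m-2)}$, which cannot be improved in general. The threshold is zero only for Gaussian noise, where the minimax rate is $\log\log T/\log T$. It equals the range of the noise for bounded noise, and it is infinite for skew-normal noise.

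## 1 Introduction

Reaction times, perceptual reports and many economic series show short-range dependence on top of a moving baseline. The dependence is of scientific interest. The baseline, driven for example by learning, fatigue or attention, is a nuisance with no credible parametric form. Both make neighbouring observations alike, so it is unclear when data can separate them.

Wei, Xie and Rahnev (2021) posed this problem in the model
$$
x_t=f_t+\sum_{i=1}^p\alpha_ix_{t-i}+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$
The innovations $\varepsilon_t$ are i.i.d. from a centred, non-degenerate, sub-Gaussian law $F$. The background is deterministic and satisfies
$$
|\Delta_t|\le\delta_0,\qquad \Delta_t=f_t-f_{t-1},\quad t=2,\dots,T. \tag{2}
$$
They asked which backgrounds permit accurate estimation, and called the answer the recoverable region. Their error bound for total variation constrained least squares grows with the number of changes and does not vanish as $T\to\infty$. Their lower bound concerns the coefficients and the background jointly. *It remained open whether the coefficients alone can be recovered when the background changes at every step.*

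In this paper we find the boundary of that region for every sub-Gaussian law and every order $p$. We assume no sparsity, no spacing between changes and no stochastic model for the background, and $\delta_0$ does not shrink with $T$. Under these conditions the background can reproduce the effect of a small change in $\alpha$ on the autocovariances. It cannot remove the zeros that the innovations place in the moment generating function of the data, and it needs large steps to imitate them.

Section 2 constructs the estimator. Section 3 states the bounds and outlines their proofs. Section 4 summarizes, and the appendices contain the full proofs.

### 1.1 Related work

Difference-based estimators of autoregressive coefficients are root-$T$ consistent under a smooth trend (Hall and Van Keilegom, 2003), under finitely many mean shifts (Chakar et al., 2017), and under $o(\sqrt T)$ bounded shifts (Gallagher et al., 2021). The test of Liu et al. (2025) allows a number of shifts proportional to $T$, but requires constant segments longer than the lags being tested. We know of no earlier consistency result under (2) alone.

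The use of non-Gaussianity for identification goes back at least to Reiersøl (1950). Mackey et al. (2018) and Jin et al. (2025) use it to reduce sensitivity to nuisance error in partially linear models. Zero sets of transforms have been used to separate convolution factors in imaging (Lane and Bates, 1987). Gassiat et al. (2022) identify a deconvolution model by assuming that the transform of the signal vanishes on no hyperplane of a certain form. Xiao et al. (2026) use zero lines for local estimation in independent component analysis, and note that complex zeros give moment conditions invariant under shifts. Our task is to determine exactly when a nuisance can create such zeros, and what follows on each side of that boundary.

Our lower bounds use moment matching and Hermite expansions, as in Cai and Low (2011) and Wu and Yang (2020). Kotekal (2024) found the rate $\log\log T/\log T$ for estimating a Gaussian variance from independent observations with bounded means. The exponent $1/(4m-2)$ also occurs for finite mixtures (Heinrich and Kahn, 2018).

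## 2 Proposed method

### 2.1 Moment conditions that do not involve the background

Write $M(z)=E e^{z\varepsilon_1}$ for $z\in\mathbb C$, and $M_\nu$ for the moment generating function (MGF) of a law $\nu$. Identify $a\in\mathbb R^p$ with the lag polynomial $a(L)=1-\sum_i a_iL^i$. Call $a$ stable if this polynomial has no zero in the closed unit disc. Let $\chi_i(a)$ be the coefficient of $L^i$ in $(1-L)/a(L)$, with $\chi_i=0$ for $i<0$.

For a window length $k$, put
$$
y_t=x_t-x_{t-1},\qquad Y_t=(y_{t+1},\dots,y_{t+k})^\top,\qquad v_s(a)=(\chi_{1-s}(a),\dots,\chi_{k-s}(a))^\top .
$$
Extend the innovations to all integer times and set $\Delta_t=0$ for $t\le1$. Apart from a geometrically decaying transient, $Y_t$ equals
$$
Y_t^\circ=\mu_t+\sum_{s\le k}v_s(\alpha)\varepsilon_{t+s},
$$
where $\mu_t$ is the corresponding window of the deterministic sequence $\alpha(L)^{-1}\Delta$. Thus the empirical transform
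$$
\hat\Phi(z)=\frac1{T-k+1}\sum_{t=0}^{T-k}e^{z^\top Y_t},\qquad z\in\mathbb C^k,
$$
estimates
$$
\Phi(z)=G(z)\Psi_\alpha(z),\qquad \Psi_\alpha(z)=\prod_{s\le k}M\big(v_s(\alpha)^\top z\big), \tag{3}
$$
where $G$ is the MGF of the empirical law of $\mu_0,\dots,\mu_{T-k}$.

If $M(\zeta)=0$, then $\Phi$ vanishes on the hyperplane $\{v_s(\alpha)^\top z=\zeta\}$ for every background, and the direction of this hyperplane reveals $\alpha$. The difficulty is that $G$ may vanish on hyperplanes of its own.

### 2.2 Masking width

Let $Z$ be a multiset of complex numbers. A law $\nu$ with bounded support in $\mathbb R$ *masks* $Z$ if $M_\nu$ vanishes at each point of $Z$ to at least its multiplicity. Define the *masking width*
$$
W(Z)=\inf\{w\ge0:\ \text{some law on an interval of length }w\text{ masks }Z\}, \tag{4}
$$
with $\inf\emptyset=\infty$. We write $W(F)$ for the masking width of the zeros of $M$.

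### 2.3 Estimator and tuning procedure

We look for a coefficient vector and a finite set of zeros that fit the data, allowing only sets too wide for the background to mask. The inputs are $p$, $\delta_0$ and an integer $m\ge1$, the largest multiplicity allowed. For $j\ge1$ define the following.

* $\mathcal A_j$ is the set of $a$ such that $a(L)\ne0$ for $|L|<1+1/j$.
* $\mathcal Z_j$ is the set of tuples $Z\in\mathbb C^r$, with $1\le r\le j$ and $\|Z\|_\infty\le j$, that have the following property. Every $Z'$ with $\|Z'-Z\|_\infty<1/j$ satisfies $W(Z')>(1+1/j)\delta_0$ and has no entry occurring more than $m$ times.
* $h_j$ is the least integer with $(5j+5)^p\{1+1/(2j)\}^{-h_j}\le1/j$. The window length is $k_j=2p+1+h_j$, and $S_j=\{p+1,\dots,p+1+h_j\}$.

The sets $\mathcal A_j$ and $\mathcal Z_j$ are compact and increase with $j$.

For $s\in S_j$ the $s$th entry of $v_s(a)$ is one. We may therefore use as coordinates $w=v_s(a)^\top z$ and $\tilde z$, the vector $z$ without its $s$th entry. Let $\Phi_{a,s}(w,\tilde z)$ denote $\Phi$ in these coordinates. Let $I_Z$ denote Hermite interpolation in $w$ at the nodes $Z$, so that $I_Zg=0$ exactly when $g$ vanishes on $Z$ with multiplicity. With window length $k_j$, set
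$$
Q_j(\Phi;a,Z)=\max_{s\in S_j}\ \sup_{|w|\le1,\ \|\tilde z\|_2\le1}\big|I_Z\Phi_{a,s}(w,\tilde z)\big| .
$$
The estimator is a measurable minimizer
$$
(\hat\jmath,\hat\alpha,\hat Z)\in\arg\min\Big\{Q_j(\hat\Phi;a,Z)+j/\sqrt T:\ k_j\le T/2,\ a\in\mathcal A_j,\ Z\in\mathcal Z_j\Big\}. \tag{5}
$$
If the feasible set is empty, put $\hat\alpha=0$. The procedure does not estimate the background and does not use $F$.

## 3 Minimax bounds for AR($p$) sequences

### 3.1 Main insight: recoverable region

The boundary of the recoverable region is $\delta_0=W(F)$. The table gives the minimax error for several centred laws. Its entries follow from the results below.

| Innovation law | $W(F)$ | $\delta_0<W(F)$ | $\delta_0>W(F)$ |
|---|---|---|---|
| Gaussian | $0$ | does not occur | $\asymp\log\log T/\log T$ |
| Uniform or two-point, with range $w$ | $w$ | $O(T^{-1/2})$ | $\asymp1$ |
| The same plus an independent Gaussian | $w$ | $O(T^{-1/2})$ | $\asymp\log\log T/\log T$ |
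| Skew-normal with non-zero skewness | $\infty$ | $O(T^{-1/2})$ | does not occur |
| Mixture of two Gaussians with unequal variances | $\infty$ | $O(T^{-1/2})$ | does not occur |

In the last two rows, the background may move at every step by any fixed multiple of the noise standard deviation.

### 3.2 Preliminaries

Fix $\delta_0>0$, a constant $K_0\ge\delta_0$, and a compact set $\mathcal A$ of stable vectors containing a neighbourhood of zero. Let $\Theta_T$ be the set of configurations with $\alpha\in\mathcal A$, a background obeying (2), and $|f_1|,|x_0|,\dots,|x_{1-p}|\le K_0$. The minimax risk is
$$
\mathcal R_T=\inf_{\tilde\alpha}\ \sup_{\Theta_T}E\|\tilde\alpha-\alpha\|_2,
$$
where $\tilde\alpha$ may use $F$. Positive constants $c,C$ may change from line to line. They may depend on $F,p,\delta_0,K_0,\mathcal A$ and on indices held fixed, but not on $T$ or the configuration.

**Proposition 1 (Values of the masking width).**

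1. $W(F)=0$ if and only if $F$ is Gaussian.
2. Let $F=N(0,\tau^2)*F_0$ with $\tau\ge0$, where the convex hull of the support of $F_0$ has finite length $w$. Then $W(F)=w$.
3. If $\nu$ masks the zeros of $M$, then $M(z)=e^{\tau^2z^2/2}H(z)$ and $M_\nu=HH^*$, where $\tau\ge0$ and $H,H^*$ are entire functions of exponential type that are real on $\mathbb R$. If $\tau=0$, then $F$ has bounded support.
4. For the laws in the table all zeros of $M$ are simple, and $W(F)=\infty$ in the last two rows.

### 3.3 Upper bound

**Theorem 1 (Below the threshold).** Let $\delta_0<W(F)$.

1. Suppose all zeros of $M$ have multiplicity at most $m$. For each $\gamma>0$ there is $C_\gamma$ such that the estimator (5) satisfies, for all large $T$,
$$
\sup_{\Theta_T}\ \mathrm{pr}\Big(\|\hat\alpha-\alpha\|_2>C_\gamma T^{-1/(4m-2)}\Big)\le\gamma .
$$
Moreover $\mathcal R_T\le CT^{-1/(4m-2)}$. In particular, simple zeros give the rate $T^{-1/2}$.
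2. With no assumption on multiplicities, $\mathcal R_T\le CT^{-c}$.

### 3.4 Lower bound

**Theorem 2 (Above the threshold).** Let $\delta_0>W(F)$. The following hold for all large $T$.

1. $\mathcal R_T\ge T^{-C/\log\log T}$.
2. If $F=N(0,\tau^2)*F_0$ with $\tau>0$ and $F_0$ of bounded support, possibly a point mass, then $\mathcal R_T\asymp\log\log T/\log T$.
3. If $F$ has bounded support, then $\mathcal R_T\ge c$.

The exponent in Theorem 1 cannot be improved for any $m$.

**Theorem 3 (Multiple zeros).** Let $F$ be the convolution of $N(0,\tau^2)$, $\tau>0$, with $m$ uniform laws on $[-1/2,1/2]$. If $m-1<\delta_0<m$, then $\mathcal R_T\asymp T^{-1/(4m-2)}$.

All the lower bounds compare $\alpha=0$ with an AR(1) alternative, so they also limit tests for the presence of serial correlation. They use only backgrounds with $|f_t|\le\delta_0/2$. Confining the entire background to an interval of length $\delta_0$ therefore gives the same threshold as bounding its steps.

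### 3.5 Proof outline

Theorem 1 follows from a root-$T$ bound on $\hat\Phi-\Phi$ and a deterministic inequality.

**Proposition 2 (Stability).** Fix $j$, and suppose the zeros of $M$ in $|\zeta|\le j$ have multiplicity at most $m_*\ge1$. For all $T\ge k_j$, all configurations in $\Theta_T$, and all $(a,Z)\in\mathcal A_j\times\mathcal Z_j$,
$$
\|a-\alpha\|_2^{\,m+m_*-1}\le C\,Q_j(\Phi;a,Z).
$$

The exact threshold comes from a geometric fact, analogous to the Titchmarsh–Lions theorem on supports of convolutions: masking widths in independent directions add (Lemma 2). If $G$ accounted for all the fitted zeros, the increments would span nearly $2W(Z)$, whereas (2) allows only $2\delta_0$. Hence at least one fitted hyperplane belongs to the innovations. Perturbing its zeros gives the exponent.

For the lower bounds, we build random backgrounds from independent pairs, each acting on two consecutive times. This reduces the comparison of two time series to a comparison of two laws in the plane (Proposition 3). A masking law cancels the poles that would otherwise obstruct matching their moments.

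## 4 Summary

For an autoregression with an unstructured background, the masking width of the innovation law separates polynomial from subpolynomial estimation. Gaussian noise is the only sub-Gaussian case in which arbitrarily small steps destroy polynomial rates.

The results leave the critical case $\delta_0=W(F)$ open, and they do not cover heavier tails. The constant in Proposition 2 comes from compactness, so it is neither explicit nor uniform in $F$. Problem (5) is non-convex, and we make no claim about its computational cost or its accuracy in small samples.

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chakar, S., Lebarbier, E., Lévy-Leduc, C. and Robin, S. (2017). A robust approach for estimating change-points in the mean of an AR(1) process. *Bernoulli* 23.

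Gallagher, C., Killick, R., Lund, R. and Shi, X. (2021). Autocovariance estimation in the presence of changepoints. arXiv:2102.10669.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *J. R. Statist. Soc. B* 65.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *NeurIPS* 37.

Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A* 4.

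Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Ostrowski, A. M. (1966). *Solution of Equations and Systems of Equations*, 2nd ed. Academic Press.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wei, S., Xie, Y. and Rahnev, D. (2021). Inferring serial correlation with dynamic backgrounds. arXiv:2101.10962.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D. and Bi, Y. (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

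## Appendix A. Background knowledge

An entire function has exponential type if it is bounded by $Ce^{C|z|}$. Besides elementary complex analysis and Hadamard's factorization theorem, we use four classical facts.

**(F1)** Suppose the convex hull of the support of $\nu$ has finite length $w$. Then $M_\nu$ has $wr/\pi+o(r)$ zeros in $|\zeta|\le r$, counted with multiplicity, and its zeros satisfy $\sum|\mathrm{Re}(1/\zeta)|<\infty$ (Cartwright–Levinson; Levin, 1996, Lecture 17).

**(F2)** Suppose a multiset has $O(r)$ points in $|\zeta|\le r$ and the sums $\sum_{|\zeta|\le r}1/\zeta$ are bounded. Then $\prod(1-z/\zeta)e^{z/\zeta}$ has exponential type (Lindelöf; Levin, 1996, Lecture 5).

**(F3)** Suppose two monic polynomials of degree $N$ have their zeros in a fixed bounded set and their coefficients differ by at most $\epsilon$. Then their zeros can be paired, with multiplicity, at distance at most $C\epsilon^{1/N}$ (Ostrowski, 1966, Appendix A).

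**(F4)** For each $d\ge1$, some law on $[-2\sqrt d,2\sqrt d]$ has the same first $2d-1$ moments as $N(0,1)$ (Gauss–Hermite quadrature; Szegő, 1975).

We also need some properties of (4). Masking is unaffected by translating $\nu$. Any sequence of laws on a fixed compact set has a weakly convergent subsequence, along which the MGFs converge locally uniformly. By Hurwitz's theorem, zeros persist in the limit with multiplicity. Consequently:

* the infimum in (4) is attained when it is finite;
* $W$ is lower semicontinuous on each $\mathbb C^r$;
* $W(F)$ is the supremum of $W(Z)$ over finite sub-multisets $Z$ of the zeros of $M$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

*Part 1.* A point mass masks only the empty set, so $W(F)=0$ exactly when $M$ has no zero. Since $M$ has order at most two, Hadamard's theorem shows that this happens exactly when $F$ is Gaussian.

*Part 2.* The law $F_0$ masks the zeros of $M$. By the count in (F1), no law on a shorter interval does.

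*Part 3.* Split the zeros of $M_\nu$ into those of $M$ and the rest. Both multisets are closed under conjugation, so by (F1) both satisfy the hypotheses of (F2). Let $\Pi_1,\Pi_2$ be their products. These have exponential type and are positive on $\mathbb R$. Hadamard's theorem gives
$$
M=e^{c_2z^2+c_1z}\,\Pi_1,\qquad M_\nu=e^{c_1'z}\,\Pi_1\Pi_2
$$
with real $c_1,c_1',c_2$. Take $H=e^{c_1z}\Pi_1$ and $H^*=e^{(c_1'-c_1)z}\Pi_2$. Jensen's inequality gives $M\ge1$ on $\mathbb R$, so $c_2\ge0$. If $c_2=0$, then $M(x)\le Ce^{C|x|}$, which forces bounded support.

*Part 4.* For uniform and two-point laws the zeros are explicit and simple, and Gaussian convolution does not change them.

For the mixture, $M=\pi_1e^{q_1}+\pi_2e^{q_2}$, where $q=q_1-q_2$ is a real polynomial of degree two. The zeros solve $q(z)=\log(\pi_2/\pi_1)+(2l+1)\pi\mathrm i$ for $l\in\mathbb Z$. They are simple because $q'$ vanishes only at a real point. Their number in $|z|\le r$ has order $r^2$, so $W(F)=\infty$ by (F1).

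For the skew-normal law, $M$ is the exponential of a real quadratic times $\mathsf N(bz)$, where $b\ne0$ and $\mathsf N$ is the standard normal distribution function. Its zeros are simple because $\mathsf N'$ never vanishes. If $W(F)<\infty$, Part 3 makes $e^{-b'z^2}\mathsf N(z)$ of exponential type for some real $b'$. Since $\mathsf N(x)\to1$ as $x\to\infty$, we have $b'\ge0$. Then $|\mathsf N(\mathrm iy)|\le Ce^{C|y|}$, which is false. ∎

### B.2 Proof of Theorem 1

We first deduce the theorem from Proposition 2 and the following lemma.

**Lemma 1 (Sampling error).** For fixed $k$ and $r$, and all $T\ge2k$,
$$
\sup_{\Theta_T}E\sup_{\|z\|_2\le r}|\hat\Phi(z)-\Phi(z)|\le CT^{-1/2}.
$$

*Proof of Theorem 1.* For $Z\in\mathcal Z_j$ put $P_Z(w)=\prod_{\zeta\in Z}(w-\zeta)$. Hermite's formula is
$$
I_Zg(w)=\frac1{2\pi\mathrm i}\oint_{|\omega|=j+1}\frac{g(\omega)}{P_Z(\omega)}\,\frac{P_Z(\omega)-P_Z(w)}{\omega-w}\,d\omega .
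$$
Thus $Q_j(\cdot\,;a,Z)$ is a seminorm bounded by a constant times the supremum on a fixed ball, uniformly on $\mathcal A_j\times\mathcal Z_j$. It is also jointly continuous in its three arguments, under locally uniform convergence in the first. By Lemma 1,
$$
\xi_j=\sqrt T\sup_{\mathcal A_j\times\mathcal Z_j}Q_j(\hat\Phi-\Phi;a,Z)\qquad\text{satisfies}\qquad E\xi_j\le C_j ,
$$
where $\xi_j=0$ if $\mathcal Z_j$ is empty.

Choose a finite sub-multiset $Z_0$ of the zeros of $M$ with $W(Z_0)>\delta_0$. In Part 2, let $m$ be its largest multiplicity. By lower semicontinuity there is $j_0$ with $Z_0\in\mathcal Z_{j_0}$ and $\mathcal A\subset\mathcal A_{j_0}$. Equation (3) gives $Q_{j_0}(\Phi;\alpha,Z_0)=0$. Hence, for large $T$,
$$
\sqrt T\,Q_{\hat\jmath}(\hat\Phi;\hat\alpha,\hat Z)+\hat\jmath\le\xi_{j_0}+j_0 .
$$
By Markov's inequality there are constants $J,J'$ such that, with probability at least $1-\gamma$, both $\xi_{j_0}+j_0\le J$ and $\max_{j\le J}\xi_j\le J'$. On this event $\hat\jmath\le J$ and $Q_{\hat\jmath}(\Phi;\hat\alpha,\hat Z)\le(J+J')/\sqrt T$. Apply Proposition 2 with $m_*=m$ to the finitely many $j\le J$. This proves the probability bound.

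For the risk bounds, minimize (5) with $j=j_0$ held fixed. The minimizer $(\tilde\alpha,\tilde Z)$ satisfies $Q_{j_0}(\Phi;\tilde\alpha,\tilde Z)\le2\xi_{j_0}/\sqrt T$. Proposition 2 and Jensen's inequality give
$$
E\|\tilde\alpha-\alpha\|_2\le CT^{-1/\{2(m+m_*-1)\}} .
$$
In Part 1 take $m_*=m$. In Part 2 take the largest multiplicity among the finitely many zeros in $|\zeta|\le j_0$. ∎

The proof of Proposition 2 uses two more lemmas. The *order* of a non-zero entire function $g$ along the hyperplane $\{v^\top z=\zeta\}$ is the largest $l$ for which $g(z)/(v^\top z-\zeta)^l$ is entire. Orders add under multiplication.

**Lemma 2 (Masking widths add).** Let $\nu$ be a law on $\mathbb R^k$ with compact support $K$, and let $v_1,\dots,v_q\in\mathbb R^k$ be linearly independent. Suppose that, for all $i$ and all $\zeta\in Z$, the order of $M_\nu$ along $\{v_i^\top z=\zeta\}$ is at least the multiplicity of $\zeta$ in $Z$. Then for every $u\in\mathbb R^k$ not orthogonal to all the $v_i$,
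$$
\max_{x\in K}u^\top x-\min_{x\in K}u^\top x\ \ge\ W(Z)\sum_{i=1}^q|u^\top v_i| .
$$

**Lemma 3 (Directions determine coefficients).** Let $p+1\le s\le k-p$. If $v_{s'}(\alpha)$ is a non-zero multiple of $v_s(a)$ for some $s'\le k$, then $s'=s$ and $a=\alpha$. Moreover $\|a-\alpha\|_2\le C\|v_s(a)-v_s(\alpha)\|_2$ for $a,\alpha$ in a bounded set.

*Proof of Proposition 2.* Put $N_*=m+m_*-1$ and suppose the claim fails. Then there are configurations with coefficients $\alpha_n$ and transforms $\Phi_n=G_n\Psi_{\alpha_n}$, and pairs $(a_n,Z_n)\in\mathcal A_j\times\mathcal Z_j$, such that
$$
\|a_n-\alpha_n\|_2^{N_*}>n\epsilon_n,\qquad \epsilon_n=Q_j(\Phi_n;a_n,Z_n). \tag{6}
$$
In particular $\epsilon_n\to0$.

The coefficients of $1/\alpha(L)$ decay geometrically, uniformly on $\mathcal A$. Hence the windows $\mu_t$ lie in a fixed ball, and the product in (3) converges uniformly for $\alpha\in\mathcal A$ and bounded $z$. Pass to a subsequence along which $\alpha_n\to\alpha$, $a_n\to a$, $Z_n\to Z\in\mathcal Z_j$, and the empirical laws of the windows converge weakly to a law $\nu$. Then $\Phi_n\to\Phi=G\Psi_\alpha$ locally uniformly, where $G=M_\nu$, and $Q_j(\Phi;a,Z)=0$.

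By analytic continuation in $\tilde z$, for all $s\in S_j$ and $\zeta\in Z$, the order of $\Phi$ along $\{v_s(a)^\top z=\zeta\}$ is at least the multiplicity of $\zeta$ in $Z$.

*Step 1: one hyperplane comes from the innovations.* Put $i_0=p+1+h_j$ and define $u$ by $u^\top x=x_{i_0}-\sum_l\alpha_lx_{i_0-l}$. The corresponding functional for $\alpha_n$ maps the window $\mu_t$ of the $n$th configuration to $\Delta_{t+i_0}$. Passing to the limit, $|u^\top x|\le\delta_0$ on the support of $\nu$.

Write $\alpha(L)/a(L)=\sum_{i\ge0}b_iL^i$, so that $b_0=1$, and put $b_{-1}=0$. On the circle $|L|=1+1/(2j)$, factoring the polynomials gives $|\alpha(L)|\le(5/2)^p$ and $|a(L)|\ge(2j+2)^{-p}$. Cauchy's estimate and the choice of $h_j$ yield $|b_{h_j}|\le1/j$. Since $u^\top v_s(a)=b_{i_0-s}-b_{i_0-s-1}$,
$$
\sum_{s\in S_j}|u^\top v_s(a)|=\sum_{i=0}^{h_j}|b_i-b_{i-1}|\ge1+|1-b_{h_j}|\ge2-1/j .
$$
The vectors $v_s(a)$, $s\in S_j$, form a triangular system and are linearly independent. If $G$ had all the orders required by $Z$, Lemma 2 would give
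$$
2\delta_0\ge(2-1/j)W(Z)>(2-1/j)(1+1/j)\delta_0\ge2\delta_0 ,
$$
which is impossible. So there are $s\in S_j$ and a point $\zeta\in Z$, of multiplicity $m'\le m$, such that $G$ has order $g<m'$ along $\mathcal H=\{v_s(a)^\top z=\zeta\}$.

It follows that $\Psi_\alpha$ vanishes on $\mathcal H$. Its zero set is the locally finite union of the hyperplanes $\{v_{s'}(\alpha)^\top z=\zeta'\}$ with $M(\zeta')=0$, so $\mathcal H$ is one of them. By Lemma 3, $a=\alpha$, and the factor of index $s$ is the only one that vanishes on all of $\mathcal H$. Thus $\zeta$ is a zero of $M$ of multiplicity $m_0\le m_*$, and $\Phi$ has order
$$
N=m_0+g\le N_*
$$
along $\mathcal H$.

*Step 2: perturbation of this hyperplane.* Write $\Phi_{\alpha,s}(w,\tilde z)=(w-\zeta)^NU(w,\tilde z)$, where $U(\zeta,\cdot)\not\equiv0$. Choose a closed ball $B$ of positive radius inside the unit ball, and a closed disc $D$ centred at $\zeta$, such that $U$ has no zero on $D\times B$. Put
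$$
\phi_n=(\Phi_n)_{a_n,s},\qquad \phi_n^\sharp=\phi_n-I_{Z_n}\phi_n .
$$
The interpolant has degree less than $j$ in $w$. Therefore $\phi_n-\phi_n^\sharp$ and its $w$-derivative are $O(\epsilon_n)$ on $D\times B$. Both functions converge there to $\Phi_{\alpha,s}$. By Rouché's theorem, for large $n$ and every $\tilde z\in B$, each has exactly $N$ zeros in $D$.

The power sums of these zeros are the integrals of $w^l\,\partial_w\phi/(2\pi\mathrm i\,\phi)$ over $\partial D$, where both functions are bounded away from zero. The first $N$ power sums thus differ by $O(\epsilon_n)$. By Newton's identities and (F3), the two lists of zeros can be paired at distance at most $C\epsilon_n^{1/N}$, uniformly in $\tilde z\in B$.

Let $e_n$ be $v_s(a_n)-v_s(\alpha_n)$ without its $s$th entry, which is zero. Then $e_n\to0$, and $\phi_n$ contains the factor $M(w-e_n^\top\tilde z)$. The first list therefore contains $m_0$ copies of $\zeta+e_n^\top\tilde z$. The second contains the $m'$ entries of $Z_n$ that tend to $\zeta$. Since $m_0+m'>N$, one of those copies is paired with one of those entries.

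As $\tilde z$ ranges over $B$, the point $\zeta+e_n^\top\tilde z$ fills a disc of radius $c\|e_n\|_2$. We have shown that this disc is covered by $m'$ discs of radius $C\epsilon_n^{1/N}$. Comparing areas and using Lemma 3,
$$
\|a_n-\alpha_n\|_2\le C\|e_n\|_2\le C\epsilon_n^{1/N}.
$$
Since $N\le N_*$ and $a_n-\alpha_n\to0$, this contradicts (6). ∎

#### Proofs of Lemmas 1–3

*Proof of Lemma 1.* By the mean value inequality for holomorphic functions, it suffices to bound $E|\hat\Phi(z)-\Phi(z)|$ uniformly over $\|z\|_2\le r+1$.

For $t\ge2$, both $y_t$ and the sequence underlying $Y_t^\circ$ satisfy $\alpha(L)y_t=\Delta_t+\varepsilon_t-\varepsilon_{t-1}$. Their difference solves the homogeneous recursion, so $Y_t-Y_t^\circ$ has $L^4$ norm at most $C\rho^t$ for some $\rho<1$. Each coordinate of either vector is a bounded constant plus a linear form in the innovations whose coefficients have bounded $\ell_1$ norm. Their exponential moments of each fixed order are therefore uniformly bounded. The inequality
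$$
|e^{z^\top Y}-e^{z^\top Y'}|\le C\|Y-Y'\|_2\big(e^{C\|Y\|_2}+e^{C\|Y'\|_2}\big) \tag{7}
$$
shows that replacing $Y_t$ by $Y_t^\circ$ changes $\hat\Phi(z)$ by $O(1/T)$ in $L^2$. The resulting average has mean $\Phi(z)$.

By (7) and Hölder's inequality, resampling $\varepsilon_i$ changes $\sum_te^{z^\top Y_t^\circ}$ in $L^2$ by at most $\beta_i=C\sum_{t=0}^{T-k}\|v_{i-t}(\alpha)\|_2$. Here $\sup_i\beta_i\le C$ and $\sum_i\beta_i\le CT$. The Efron–Stein inequality bounds the variance of the sum by $\sum_i\beta_i^2\le CT$. ∎

*Proof of Lemma 2.* Discard the vectors with $u^\top v_i=0$. Choose a real vector $\theta$ such that $\theta_i=\theta+iu$ satisfies $\theta_i^\top v_i=0$ for each remaining index $i$. This is possible by linear independence. Let $K_i$ be the set of maximizers of $\theta_i^\top x$ on $K$.

Tilt $\nu$ by $e^{\lambda\theta_i^\top x}$ with $\lambda>0$. Under the tilted law, the variable $u^\top x/u^\top v_i$ has MGF
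$$
w\longmapsto M_\nu\big(\lambda\theta_i+wu/u^\top v_i\big)\big/M_\nu(\lambda\theta_i).
$$
The argument $z$ of the numerator satisfies $v_i^\top z=w$, so this variable masks $Z$. As $\lambda\to\infty$ along a subsequence, the tilted laws converge weakly to a law on $K_i$, and masking persists. Hence the values of $u^\top x$ on $K_i$ span an interval of length at least $W(Z)|u^\top v_i|$.

If $i<l$, $x\in K_i$ and $x'\in K_l$, adding the two optimality inequalities gives $(l-i)u^\top(x'-x)\ge0$. The intervals thus have disjoint interiors, and their lengths add. ∎

*Proof of Lemma 3.* The vector $v_s(a)$ starts with $s-1\ge p$ zeros followed by a one. We have $\chi_i(\alpha)=\sum_l\alpha_l\chi_{i-l}(\alpha)$ for $i\ge2$. If $s'\le0$, then $p$ leading zeros force $v_{s'}(\alpha)=0$. So $s'\ge1$, and comparing first non-zero entries gives $s'=s$ and $v_s(\alpha)=v_s(a)$.

This vector contains $\chi_1,\dots,\chi_p$. The identities
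$$
a_i=\chi_i+\mathbf 1\{i=1\}-\sum_{l<i}a_l\chi_{i-l},\qquad 1\le i\le p,
$$
express $a$ as a polynomial in those entries. Both claims follow. ∎

### B.3 Proof of Theorem 2

In this subsection and the next, $W(F)<\infty$, so $M(z)=e^{\tau^2z^2/2}H(z)$ as in Proposition 1. Fix $0\le w<\delta_0$ and put
$$
\kappa=(\delta_0-w)/5,\qquad \mathcal D=[-w/2-\kappa,\,w/2+\kappa]\times[-\kappa,\kappa].
$$
Now $z=(z_1,z_2)$. Let $S(z)$ be the MGF of the uniform law on $[-\kappa,\kappa]^2$, and set
$$
E_\eta(z)=\exp\big[\tau^2\{(z_1-\eta z_2)^2-z_1^2\}/2\big].
$$
For a power series $R=\sum_\beta r_\beta z^\beta$, define $\|R\|_\lambda=\sum_\beta|r_\beta|\sqrt{\beta!}\,\lambda^{-|\beta|}$.

**Proposition 3 (Reduction to the plane).** Let $G_1,G_0$ be the MGFs of two laws on $\mathcal D$, and put
$$
R(z)=H(z_1)G_1(z)-E_\eta(z)H(z_1-\eta z_2)G_0(z).
$$
There are constants $\eta_0,c_0>0$, independent of these laws, such that for $0<\eta\le\eta_0$ each of the following conditions implies $\mathcal R_T\ge\eta/4$.

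* (a) $R=0$.
* (b) $\tau>0$ and $T\|H(z_2)R\|_\tau\le1/2$.
* (c) $\tau>0$, $H$ is the MGF of a bounded law, the law with MGF $G_1$ is centred, and $T\|R\|_{\tau/\sqrt2}^2\le c_0$.

The functions below satisfy the growth bound
$$
|R(z)|\le C\exp\{C(r+|\eta|r^2)\}\qquad\text{for all } r>0\text{ and }|z_1|,|z_2|\le r. \tag{8}
$$
For $|\eta|\le1$, this bound holds for $E_\eta$, for MGFs of laws on $\mathcal D$, and for functions of exponential type composed with bounded linear forms. It is preserved by finite sums and products.

**Lemma 4 (High-order terms).** Let $R$ satisfy (8) with $|\eta|\le1/d$, where $d\ge1$. For $n=|\beta|$,
$$
|r_\beta|\sqrt{\beta!}\le Ce^{C\sqrt{nd}}\,(C/\sqrt d)^n, \tag{9}
$$
with $C$ independent of $d$. If $d=d_T=\lceil3\log T/\log\log T\rceil$ and $R$ has no terms of degree at most $d$, then $\|R\|_\lambda=o(1/T)$ for each fixed $\lambda>0$.

**Lemma 5 (Restoring positivity).** Let $\tilde G_\eta(z)$ be entire in $(\eta,z)$, be real for real arguments, and satisfy (8) for complex $|\eta|\le1$. Suppose $\tilde G_\eta(0)=1$ and $\tilde G_0(z)=M_\nu(z_1)S(z)$ for a law $\nu$ on $[-w/2,w/2]$. There is $C_*\ge1$ with the following property. For $d\ge1$ and $0\le\eta\le e^{-C_*d}$, some law on $\mathcal D$ has an MGF agreeing with $\tilde G_\eta$ through total degree $d$.

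*Proof of Theorem 2.* Take $w=W(F)$ and $d=d_T$.

*Lower bounds in Parts 2 and 3.* Write $F=N(0,\tau^2)*F_0$ with $\tau\ge0$. Let $U\sim F_0$, and let $u_0$ be the midpoint of the convex hull of its support. For a variable $V$ independent of $U$, let $G_1$ and $G_0$ be the MGFs of
$$
(U-u_0,\,-\eta U)+V\,(1,\,-1-\eta/2)\qquad\text{and}\qquad(U-u_0,\,0)+V\,(1,\,1-\eta/2).
$$
Suppose first that $V\sim N(0,\eta\tau^2/2)$. Then $M(z_1)G_1(z)=M(z_1-\eta z_2)G_0(z)$. Indeed, both sides contain the factor $e^{-u_0z_1}M_{F_0}(z_1)M_{F_0}(z_1-\eta z_2)$. Their Gaussian factors agree because, with $\bar z=z_1-\eta z_2/2$,
$$
z_1^2+\tfrac\eta2(\bar z-z_2)^2=(z_1-\eta z_2)^2+\tfrac\eta2(\bar z+z_2)^2 .
$$

If $\tau=0$, then $V=0$ and both laws lie on $\mathcal D$ for a small fixed $\eta$. Proposition 3(a) proves Part 3.

If $\tau>0$, use (F4) to replace $V$ by a variable with the same first $2d-1$ moments and $|V|\le\tau\sqrt{2d\eta}$. Take $\eta=c/d$ with $c\le1$ so small that both laws lie on $\mathcal D$. Now $R$ has no terms of degree at most $d$. Lemma 4 and Proposition 3(b) give $\mathcal R_T\ge c/(4d)$.

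*Part 1.* By Part 3 and Proposition 1 we may assume $\tau>0$. Choose a law $\nu$ on $[-w/2,w/2]$ that masks the zeros of $M$, and write $M_\nu=HH^*$. Set
$$
G_0(z)=M_\nu(z_1)S(z),\qquad \tilde G_\eta(z)=E_\eta(z)H(z_1-\eta z_2)H^*(z_1)S(z).
$$
Lemma 5 applies to $\tilde G_\eta$. Take $\eta=e^{-C_*d}\le1/d$, and let $G_1$ be the MGF that the lemma supplies. Then $R=H(z_1)(G_1-\tilde G_\eta)$ has no terms of degree at most $d$. Lemma 4 and Proposition 3(b) give
$$
\mathcal R_T\ge e^{-C_*d}/4\ge T^{-C/\log\log T}.
$$

*Upper bound in Part 2.* Take $k=p+2$. By (3), $\Phi(z)=\exp(z^\top\Gamma_\alpha z)J(z)$, where $\Gamma_\alpha=(\tau^2/2)\sum_sv_s(\alpha)v_s(\alpha)^\top$ and $J$ is the MGF of a law on a fixed ball.

Choose a configuration whose transform minimizes the uniform distance to $\hat\Phi$ on the unit ball, to within $1/T$. Let $\tilde\alpha$ be its coefficient vector. By Lemma 1, the fitted and true transforms are within $T^{-1/4}$ on that ball, outside an event of probability $O(T^{-1/4})$.

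Suppose that $\lambda=\|\Gamma_\alpha-\Gamma_{\tilde\alpha}\|_{\rm op}>0$, and let $u$ be a corresponding real unit eigenvector. Label the two configurations so that $u^\top(\Gamma_1-\Gamma_2)u=\lambda$. The entire function
$$
\psi(\omega)=e^{\lambda\omega^2}J_1(\omega u)-J_2(\omega u)
$$
is $O(T^{-1/4})$ on $|\omega|=1$. Put $r=C_1/\lambda$, with $C_1$ a large constant. Then $r\ge e$, $\psi(r)\ge e^{\lambda r^2-Cr}-e^{Cr}\ge1$, and $|\psi|\le e^{C'r}$ on $|\omega|=er$. The three circles theorem at radii $1,r,er$ gives
$$
0\le\log(CT^{-1/4})+C'r\log r .
$$
Hence $\lambda\le C\log\log T/\log T$.

It remains to show that $\|\tilde\alpha-\alpha\|_2\le C\lambda$. The matrix $\Gamma_\alpha$ is a fixed multiple of the covariance matrix of a window of the stationary process $\bar y_t=\sum_i\chi_i(\alpha)\varepsilon_{t-i}$. Its autocovariances satisfy $\gamma(h)=\sum_l\alpha_l\gamma(h-l)$ for $h\ge2$. We check that the equations for $h=2,\dots,p+1$ form a nonsingular system in $\alpha$.

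Suppose $X=\sum_{l=1}^pb_l\bar y_{t-l}$ is uncorrelated with $\bar y_{t-h}$ for those $h$. The recursion extends this to all $h\ge2$. So $X$ is uncorrelated with $\alpha(L)\bar y_{t-h}=\varepsilon_{t-h}-\varepsilon_{t-h-1}$ for all $h\ge2$. Its moving average coefficients at lags two and beyond are then equal, and hence zero. Its coefficient at lag zero vanishes, and all its coefficients sum to zero. Thus $X=0$ and $b=0$.

By compactness the inverse of the system is bounded on $\mathcal A$, which gives the required inequality. The exceptional event contributes $O(T^{-1/4})$ to the risk. ∎

#### Proofs of Proposition 3 and Lemmas 4–5

*Proof of Proposition 3.* Take zero history. In experiment $i\in\{0,1\}$, draw pairs $(A_t,B_t)$ i.i.d. with MGF $G_i$, independently of the innovations, and put $B_0=0$.

* In experiment 1, let $\alpha=(\eta,0,\dots,0)$ and $f_t=A_t+B_{t-1}$.
* In experiment 0, let $\alpha=0$ and $f_t=\eta f_{t-1}+A_t+B_{t-1}$, with $f_0=0$.

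For small $\eta$, both backgrounds satisfy $|f_t|\le(w/2+2\kappa)/(1-\eta)\le\delta_0/2$. Both experiments are therefore mixtures over $\Theta_T$. By Le Cam's two-point argument, it suffices to bound their total variation distance by $1/2$.

Apply the invertible transformation $\bar x_t=x_t-\eta x_{t-1}$. In both experiments $\bar x_t=X_t+X'_{t-1}$, where $X_0'=0$ and the blocks $(X_t,X_t')$ are i.i.d. They equal $(\varepsilon_t+A_t,B_t)$ in experiment 1 and $(\varepsilon_t+A_t,B_t-\eta\varepsilon_t)$ in experiment 0. The two block MGFs differ by $e^{\tau^2z_1^2/2}R(z)$. This proves (a).

For the other cases, let $\varphi_\lambda$ be the $N(0,\lambda^2I_2)$ density. Suppose the MGFs of two laws differ by $e^{\lambda^2(z_1^2+z_2^2)/2}P(z)$, where $P=\sum p_\beta z^\beta$ and $\|P\|_\lambda<\infty$. Then their difference has density $\varphi_\lambda q$, where
$$
q(x)=\sum_\beta p_\beta\lambda^{-|\beta|}\mathrm{He}_\beta(x/\lambda),\qquad \|q\|_{L^2(\varphi_\lambda)}\le\|P\|_\lambda . \tag{10}
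$$
This follows from uniqueness of Fourier transforms. The Hermite polynomial $\mathrm{He}_\beta(x/\lambda)$ has norm $\sqrt{\beta!}$, and its product with $\varphi_\lambda$ has transform $(\lambda z)^\beta e^{\lambda^2(z_1^2+z_2^2)/2}$.

For (b), change the blocks from type 1 to type 0 one at a time, in increasing order of $t$. When block $t$ is changed, block $t+1$ is still of type 1, so $\varepsilon_{t+1}$ enters only through $X_t'+\varepsilon_{t+1}$. The data are then a fixed function of $(X_t,X_t'+\varepsilon_{t+1})$ and of independent variables whose law is unchanged. For $t=T$, use an auxiliary innovation $\varepsilon_{T+1}$.

The two MGFs of this pair differ by $e^{\tau^2(z_1^2+z_2^2)/2}H(z_2)R(z)$. By (10), each change costs at most $\|H(z_2)R\|_\tau$ in total variation. Summing over $t$ proves (b).

For (c), put $\lambda^2=\tau^2/2$. Use instead blocks with MGFs
$$
e^{\lambda^2(z_1^2+z_2^2)/2}H(z_1)G_1(z)\qquad\text{and}\qquad e^{\lambda^2(z_1^2+z_2^2)/2}E_\eta(z)H(z_1-\eta z_2)G_0(z),
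$$
together with an independent $X_0'\sim N(0,\lambda^2)$. The second expression is an MGF because its quadratic exponent is positive definite for small $\eta$. Multiplying the block MGFs at $(z_t,z_{t+1})$, with $z_{T+1}=0$, shows that the law of $\bar x$ is unchanged in both experiments.

The first block has density $E\varphi_\lambda(x-V)$ for a bounded centred vector $V$. By Jensen's inequality this is at least $c\varphi_\lambda(x)$. By (10), the $\chi^2$ divergence of the second block from the first is at most $C\|R\|_\lambda^2$. For $T$ blocks it is at most $e^{Cc_0}-1$, which proves (c) when $c_0$ is small. ∎

*Proof of Lemma 4.* The case $n=0$ is immediate. Otherwise apply Cauchy's estimate at radius $r=\sqrt{nd}$, and use $|\eta|r^2\le n$ and $\beta!\le n^n$. This gives (9).

If only degrees $n>d$ occur, then $\sqrt{nd}\le n$, and for large $d$
$$
\|R\|_\lambda\le C\sum_{n>d}(n+1)(C'/\sqrt d)^n\le(C''/\sqrt d)^d .
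$$
For $d=d_T$ the last expression is $T^{-3/2+o(1)}$. ∎

*Proof of Lemma 5.* Fix a point $v$ in the support of $\nu$. The law with MGF $\tilde G_0$ lies on $\mathcal D$. On the square of side $\kappa$ centred at $(v,0)$, its density is at least
$$
c=\nu([v-\kappa/2,v+\kappa/2])/(4\kappa^2)>0 .
$$

Define a real linear functional on polynomials of total degree at most $d$ by $\Lambda(x^\beta)=\partial^\beta(\tilde G_\eta-\tilde G_0)(0)$. Use Cauchy's estimate on $|z_1|=|z_2|=d$, followed by Schwarz's lemma on $|\eta|\le1/d$. Since $\beta!\le d^{|\beta|}$, this gives $|\Lambda(x^\beta)|\le\eta e^{Cd}$.

Let $\ell_\beta$, $|\beta|\le d$, be the orthonormal products of Legendre polynomials on the square. By the three-term recurrence, their suprema on the square and the sums of their absolute coefficients are at most $e^{Cd}$. The polynomial $q=\sum_\beta\Lambda(\ell_\beta)\ell_\beta$ represents $\Lambda$ by integration over the square, and satisfies $|q|\le\eta e^{C'd}$ there.

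Add $q$, restricted to the square, to the density. For large $C_*$ the result is non-negative. It has mass one because $\Lambda(1)=0$, and it has the required moments. ∎

### B.4 Proof of Theorem 3

Here $H=h^m$ with $h(z)=\sinh(z/2)/(z/2)$. All zeros have multiplicity $m$, and $W(F)=m$. Theorem 1 gives the upper bound.

For the lower bound take $w=m-1$. The monic polynomial
$$
P(x)=(2m-1)\int_0^xu^{m-1}(u-1)^{m-1}\,du
$$
has degree $2m-1$. Its zeros are $0$, with multiplicity $m$, and further points $b_1,\dots,b_{m-1}$. The zeros of $P-P(1)$ are $1$, with multiplicity $m$, and further points $b_1',\dots,b_{m-1}'$. Both lists are closed under conjugation. Hence
$$
\tilde G^{(1)}_\eta=E_\eta S\prod_{i<m}h(z_1-\eta b_iz_2),\qquad \tilde G^{(0)}_\eta=S\prod_{i<m}h(z_1-\eta b_i'z_2)
$$
satisfy the hypotheses of Lemma 5, with $\nu$ the convolution of $m-1$ uniform laws.

Substituting them for $G_1,G_0$ in the definition of $R$ gives
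$$
R_0=E_\eta S\Big\{\prod_{P(b)=0}h(z_1-\eta bz_2)-\prod_{P(b)=P(1)}h(z_1-\eta bz_2)\Big\},
$$
where roots are counted with multiplicity. The coefficient of $\eta^l$ in either product is the same symmetric polynomial of degree $l$, evaluated at the respective roots. The first $2m-2$ elementary symmetric functions of the roots agree, because $P$ and $P-P(1)$ differ by a constant. So $R_0$ is divisible by $\eta^{2m-1}$.

Apply (9) with a large fixed $d_0$, for complex $|\eta|\le1/d_0$, and then apply Schwarz's lemma to each coefficient. Since $\sqrt{nd_0}\le n+d_0$, the resulting series converges, and
$$
\|R_0\|_{\tau/\sqrt2}\le C\eta^{2m-1}\qquad(0<\eta\le1/d_0).
$$

Take $\eta=cT^{-1/(4m-2)}$, which is below $e^{-C_*d_T}$ for large $T$. Lemma 5 supplies MGFs $G_1,G_0$ of laws on $\mathcal D$ that agree with $\tilde G_\eta^{(1)},\tilde G_\eta^{(0)}$ through degree $d_T$. The first law is centred because $\tilde G_\eta^{(1)}$ is even in $z$. Lemma 4 gives $\|R-R_0\|_{\tau/\sqrt2}=o(1/T)$, and therefore
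$$
T\|R\|_{\tau/\sqrt2}^2\le Cc^{4m-2}+o(1).
$$
For small $c$, Proposition 3(c) yields $\mathcal R_T\ge cT^{-1/(4m-2)}/4$. ∎
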